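# How well can one number of bins suit several loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé and Rozenholc tuned their choice of the number of bins for Hellinger loss, and found by simulation that it also stays fairly close to the $\mathbb L_1$, $\mathbb L_2$ and $\mathbb L_5$ oracles. We determine how far this can hold. We consider large samples, at most $n/\log n$ bins, and densities on $[0,1]$ with values in $[1/2,2]$ at $\mathbb L_1$-distance at least $n^{-1/2}$ from the uniform. Risks are measured on the scale of distances.

If a rule is always within factors $A,B\ge1$ of the $\mathbb L_1$ and Hellinger oracles, then $A^4B^5\ge cn$, even when the rule knows the density. Data-driven rules attain this whole curve up to constants. The best common factor for the four losses is of order $n^{4/21}$. The worst-case factors of the Birgé–Rozenholc rule are of order $n^{1/4}$ for $\mathbb L_1$ and $n^{1/5}$ for $\mathbb L_5$, and no rule with a bounded Hellinger factor improves these orders. For a fixed step density with a single jump of height $1/2$, the $\mathbb L_1$ and Hellinger factors can both stay bounded if and only if the jump is at a rational point.

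*Key words and phrases.* Regular histogram, oracle, loss function, lower bound, continued fractions.

## 1 Introduction

Whoever draws a histogram chooses one number of bins, and the picture is then used for many purposes. A theoretical answer to the question "how many bins?" starts instead from one loss function. For a fixed smooth density this does little harm, since the usual losses all call for about $n^{1/3}$ bins. But histograms are also meant for discontinuous densities, and one may ask whether a single choice can still suit several losses.

Birgé and Rozenholc (2002) give empirical evidence that it can. Given an $n$-sample on $[0,1]$, their rule $\hat D_{BR}$ maximizes $L_n(D)-\mathrm{pen}(D)$ over $1\le D\le n/\log n$, where

$$L_n(D)=\sum_{j=1}^D N_j\log(DN_j/n),\qquad \mathrm{pen}(D)=D-1+(\log D)^{2.5},\tag{1.1}$$

and the $N_j$ are the bin counts. The penalty was calibrated for Hellinger loss alone. Their Table 1 reports, for four losses and $n\le1000$, the largest normalized ratio of the risk of this rule to that of the best fixed $D$ over their test densities. The entries are below 1.5 for Hellinger loss, below 1.9 for $\mathbb L_1$ and $\mathbb L_2$, and below 3 for $\mathbb L_5$.

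Our aim is to find what becomes of this table when the test set is replaced by the class of densities described in the abstract, and how much another rule could improve it. The worst-case ratios have the following orders.

| | Hellinger and $\mathbb L_2$ | $\mathbb L_1$ | $\mathbb L_5$ |
|---|---|---|---|
| The rule $\hat D_{BR}$ | $1$ | $n^{1/4}$ | $n^{1/5}$ |
| Best possible with a bounded Hellinger ratio | $1$ | $n^{1/4}$ | $n^{1/5}$ |
| Best common bound, leaving out $\mathbb L_5$ | $n^{1/9}$ | $n^{1/9}$ | |
| Best common bound for the four losses | $n^{4/21}$ | $n^{4/21}$ | $n^{4/21}$ |

All these orders are attained by data-driven rules. The lower bounds hold even for a statistician who knows the density, and use only densities with one jump. The exponents have an arithmetic origin: two regular grids with $D$ and $D'$ cells can miss each other by as little as $1/(DD')$.

Section 2 gives the trade-off between two losses and Section 3 deals with data-driven rules. Earlier work is discussed in Section 4. The proofs are in the Appendix.

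## 2 Some theoretical limits

### 2.1 Histograms, losses and oracles

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ in

$$\mathcal F_n=\left\{f:\ \int_0^1f=1,\quad 1/2\le f\le2,\quad \|f-1\|_1\ge n^{-1/2}\right\}.$$

The last condition excludes the nearly uniform densities, for which the oracle risk can vanish. It implies the condition $8nh^2(f,1)\ge1$ that Birgé and Rozenholc impose for the same purpose, where $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.

Let $\mathcal D$ be the set of integers in $[1,n/\log n]$. We denote by $\mathcal I_D$ the partition of $[0,1]$ into $D$ equal intervals and by $\hat f_D$ the corresponding histogram. A *rule* is a possibly randomized function $\hat D$ of the sample with values in $\mathcal D$.

For $1\le r<\infty$, put $d_r(f,g)=\|f-g\|_r$. **In all our results, $d_2$ may be taken to be either the $\mathbb L_2$-distance or the Hellinger distance $h$.** Define

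$$R_r(f,\hat D)=\left(\mathbb E_f\big[d_r^r(f,\hat f_{\hat D})\big]\right)^{1/r},\qquad M_r(f,\hat D)=\frac{R_r(f,\hat D)}{\min_{D\in\mathcal D}R_r(f,D)},\tag{2.1}$$

and $\overline M_r(\hat D)=\sup_{f\in\mathcal F_n}M_r(f,\hat D)$. This is the normalization used in Table 1 of Birgé and Rozenholc.

Throughout, $n\ge n_0$. The positive constants $c$, $C$, $n_0$ and those implied by $\asymp$ depend only on the exponents of the losses, except in Theorem 2, where they may also depend on $\tau$.

### 2.2 The trade-off between two losses

For $1\le p<q<\infty$, set

$$\theta=\theta(p,q)=\frac{2(q-p)}{pq+2p+2q},\qquad \gamma=\gamma(p,q)=\frac{\theta}{2+\theta}=\frac{q-p}{pq+p+3q}.\tag{2.2}$$

The examples we need are the densities

$$f_\tau=1+\tfrac12\left(\mathbb 1_{[0,\tau)}-\tau\right),\qquad 0<\tau<1,$$

which belong to $\mathcal F_n$ as soon as $\tau(1-\tau)\ge n^{-1/2}$.

**Theorem 1** *Let $1\le p<q<\infty$ and let $A,B\ge1$ satisfy*

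$$AB^{1+\theta}=n^\theta.\tag{2.3}$$

*(i) Assume that $1/p-1/q\le1/2$ or that $A\le B$. There exists $\tau\in[1/3,1/2]$ such that every rule satisfies $M_p(f_\tau,\hat D)\ge cA$ or $M_q(f_\tau,\hat D)\ge cB$.*

*(ii) For each $f\in\mathcal F_n$, some $D\in\mathcal D$ satisfies $M_p(f,D)\le CA$ and $M_q(f,D)\le CB$.*

*(iii) For each $f\in\mathcal F_n$, some $D\in\mathcal D$ satisfies $M_r(f,D)\le Cn^\gamma$ for all $r\in[p,q]$.*

In (i) the density is chosen before the rule, so the rule may depend on it. Taking $A=B=n^\gamma$ shows that (iii) is sharp. The whole interval of losses therefore costs no more than its two endpoints.

When $1/p-1/q\le1/2$, which is the case whenever $p$ or $q$ equals 2, we deduce that for all $A,B\ge1$,

$$\overline M_p(\hat D)\le A\ \text{ and }\ \overline M_q(\hat D)\le B\quad\Longrightarrow\quad AB^{1+\theta}\ge cn^\theta.\tag{2.4}$$

Indeed, if $AB^{1+\theta}<n^\theta$, choose $\lambda>1$ such that $(\lambda A,\lambda B)$ satisfies (2.3). Then (i) shows that $\lambda$ is bounded. For both $(p,q)=(1,2)$ and $(p,q)=(2,5)$, the conclusion reads $A^4B^5\ge cn$.

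For $\mathbb L_1$ and Hellinger losses with $A=B=n^{1/9}$, the example is as follows. The jump lies on a grid of $m\asymp n^{1/3}$ cells, at distance $1/(km)$ from a grid of $k\asymp n^{1/9}$ cells. The $\mathbb L_1$-loss hardly notices this displacement and prefers $k$ bins. The Hellinger loss requires its correction, which no grid with at most $m/2$ cells provides.

### 2.3 A fixed density with one jump

The previous example depends on $n$, but the conflict also occurs for fixed densities. Given $1\le p<q<\infty$, put

$$\Lambda_n(\tau)=\inf_{\hat D}\ \max\left\{M_p(f_\tau,\hat D),\,M_q(f_\tau,\hat D)\right\}.$$

An irrational $\tau$ has *irrationality exponent* 2 if, for each $\eta>0$, there is $c_\eta>0$ such that $|\tau-j/D|\ge c_\eta D^{-2-\eta}$ for all fractions $j/D$. This holds for almost every $\tau$ (Khinchin, 1964) and for all algebraic irrationals (Roth, 1955).

**Theorem 2** *(i) If $\tau$ is rational, $\Lambda_n(\tau)$ is bounded. Otherwise, $\limsup_n\log\Lambda_n(\tau)/\log n>0$.*

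*(ii) If $\tau$ has irrationality exponent 2, then*

$$\Lambda_n(\tau)=n^{\gamma_0+o(1)}\qquad\text{with}\quad\gamma_0=\frac{8(q-p)}{(p+4)(q+4)^2}.$$

*(iii) There exists $\tau$ such that $\limsup_n n^{-\gamma}\Lambda_n(\tau)>0$.*

For $\mathbb L_1$ and Hellinger losses, a jump at a typical location thus costs a factor $n^{2/45+o(1)}$.

## 3 From oracles to data-driven rules

### 3.1 The penalized likelihood rule

Define

$$\kappa(r)=\frac{2-r}{2r+2}\quad\text{for }1\le r\le2,\qquad\kappa(r)=\frac{r-2}{3r}\quad\text{for }r\ge2.$$

**Theorem 3** *For each $r\in[1,\infty)$, we have $\overline M_r(\hat D_{BR})\le Cn^{\kappa(r)}$. Conversely, let $r\ne2$ and $H\ge1$. Every rule with $\overline M_2(\hat D)\le H$ satisfies $\overline M_r(\hat D)\ge c_Hn^{\kappa(r)}$, where $c_H>0$ depends only on $H$ and $r$.*

In particular, $\overline M_r(\hat D_{BR})\asymp n^{\kappa(r)}$ for all $r\neq 2$. Among the rules with a bounded Hellinger ratio, that of Birgé and Rozenholc has the best possible worst-case order for every such $r$.

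### 3.2 A compromise procedure

We now build rules which give up some accuracy for one loss in favour of the others. We fix a set $\mathcal P$ of exponents and target ratios $(A_v)_{v\in\mathcal P}$ of one of two kinds:

* **(a)** $\mathcal P=\{p,q\}$ with $1\le p<q\le2$, and $(A_p,A_q)=(A,B)$, where $A,B\ge1$ satisfy (2.3);
* **(b)** $\mathcal P=\{1,2,q\}$ with $2<q<\infty$, and $A_v=n^{\gamma(1,q)}=n^{(q-1)/(4q+1)}$ for all $v$.

Put $s_D=\sqrt{D/n}$. Put $\omega_r=1$ for $r\le2$ and $\omega_r=n^{1/4-1/(3r)}$ for $r>2$. In both cases, $\omega_v\le A_v$ on $\mathcal P$.

Let $\mathcal I_{D,D'}$ be the common refinement of $\mathcal I_D$ and $\mathcal I_{D'}$. Let $\tilde f_{D,D'}$ be the minimum of 2 and the histogram based on $\mathcal I_{D,D'}$. The procedure has three steps, in which ties are broken by taking the smallest value.

*First step: one candidate for each loss.* For $r\in\mathcal P$, compute

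$$T_r(D,D')=\left(\|\tilde f_{D,D'}-\tilde f_{D,D}\|_r-12\,\omega_r(s_D+s_{D'})\right)_+,$$

$$\hat\rho_r(D)=\max\Big\{s_D,\ \max_{D'\in\mathcal D}\ \max_{v\in\mathcal P,\,v\le r}T_v(D,D')\Big\}.$$

Let $\hat D_r$ minimize $\hat\rho_r$ over $\mathcal D$, and let $\sigma_r$ be the minimum.

*Second step: lower estimates of the oracle risks.* Let $(t_r)_{r\in\mathcal P}$ be the smallest nondecreasing family such that $t_r\ge\sigma_r$ and

$$t_r\ge T_v(\hat D_r,\hat D_v)^{1+\theta(r,v)}\,(n\sigma_v)^{-\theta(r,v)}\qquad\text{for all }v\in\mathcal P,\ v>r.\tag{3.1}$$

*Third step: the choice between the candidates.* Set

$$\Gamma(r,v)=\frac{t_r}{t_v}\quad\text{if }v\le r,\qquad\Gamma(r,v)=\left(n^{\theta(r,v)}\,\frac{t_r}{t_v}\right)^{1/(1+\theta(r,v))}\quad\text{if }v>r.\tag{3.2}$$

Take $\tilde D=\hat D_{\hat r}$, where $\hat r\in\mathcal P$ minimizes $\max_{v\in\mathcal P}\Gamma(r,v)/A_v$.

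**Theorem 4** *In cases (a) and (b), $\overline M_v(\tilde D)\le CA_v$ for all $v\in\mathcal P$.*

Case (a) gives the whole curve $A^4B^5=n$ for $\mathbb L_1$ and Hellinger losses. Case (b), together with Theorem 1(i), gives

$$\inf_{\hat D}\ \max\left\{\overline M_1(\hat D),\,\overline M_2(\hat D),\,\overline M_5(\hat D)\right\}\asymp n^{4/21}.$$

## 4 Comparison with previous results

### 4.1 Some earlier work

For smooth densities, the optimal bin width was evaluated by Scott (1979) and Freedman and Diaconis (1981) for $\mathbb L_2$, by Devroye and Györfi (1985) for $\mathbb L_1$, and by Kanazawa (1993) for Hellinger loss. The answers differ only by constant factors. Oracle inequalities without smoothness treat one loss at a time, as in Castellan (1999) for Hellinger loss and Devroye and Lugosi (2004) for $\mathbb L_1$. Comparisons across losses have relied on simulation, as in Birgé and Rozenholc (2002) and Davies, Gather, Nordman and Weinert (2009).

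The closest lower bounds we know are those of Cai, Low and Zhao (2007), who establish trade-offs between global and pointwise risks over smoothness classes. Their benchmark is the minimax risk, while ours is the best regular histogram for the density at hand. We know of no earlier determination of a trade-off between histogram oracles for different losses.

Some of our tools are borrowed. The case $r=2$ of Theorem 3 is essentially Castellan's result, with a slightly larger range of $D$, and the proof of (5.10) below follows the usual argument for penalized likelihood. The first step of Section 3.2 follows the method of Goldenshluger and Lepski (2011). The comparison of two histograms through their common refinement appears in Baraud and Birgé (2009).

### 4.2 A few remarks on scope

Our results do not contradict the simulations of Birgé and Rozenholc. The powers of $n$ are small, with $n^{4/21}<3.8$ for $n\le1000$, and we have not evaluated the constants. The procedure of Section 3.2 is designed to prove attainability and has not been calibrated for small samples.

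For $q>2$, we do not claim that every point of (2.3) is attainable without knowing $f$. When $1/p-1/q>1/2$, the lower bound is stated only for the part $A\le B$ of the curve. Neither restriction affects the table in the Introduction.

## 5 Appendix

### 5.1 Preliminary estimates

Let $\bar f_D$ and $\bar f_{D,D'}$ be obtained by averaging $f$ over the cells of $\mathcal I_D$ and $\mathcal I_{D,D'}$. Put

$$b_r(D)=\|f-\bar f_D\|_r,\qquad e_r(D,D')=\|\bar f_{D,D'}-\bar f_D\|_r,\qquad\rho_r(D)=\max\{b_r(D),s_D\}.$$

Let $D_r$ minimize $\rho_r$ over $\mathcal D$, and write $\rho_r^*=\rho_r(D_r)\ge n^{-1/2}$. The quantities $b_r$, $e_r$, $\rho_r$ and $\rho_r^*$ are nondecreasing in $r$.

Averaging over a partition is a contraction of $\mathbb L_r$. Its error is therefore at most twice that of any step function on the same partition. It follows that

$$e_r(D,D')\le b_r(D),\qquad\rho_r(D)\le2b_r(D')+e_r(D,D')+s_D,\tag{5.1}$$

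$$\tfrac14\max\left\{b_r(D),\|\hat f_D-\bar f_D\|_1\right\}\le d_r(f,\hat f_D)\le b_r(D)+\|\hat f_D-\bar f_D\|_r.\tag{5.2}$$

Inequality (5.2) also holds for $d_2=h$. Indeed, for any density $g$ and $1/2\le f\le2$,

$$h(f,g)\le\|f-g\|_2,\qquad\|f-\min(g,2)\|_2\le4h(f,g),\qquad\|f-g\|_1\le2\sqrt2\,h(f,g).$$

We use the losses only through (5.2).

The letter $Z$ denotes a random variable, at least 1, each of whose moments is bounded independently of $n$, $f$, $A$ and $B$. It may change from line to line. We write $U\preceq V$ when $U\le ZV$. This relation is transitive and is preserved by sums, products and fixed positive powers.

For an interval $I$, let $N_I$ be its count and put

$$\lambda_I=\mathbb E[N_I],\qquad\phi_I=N_I\log(N_I/\lambda_I)-N_I+\lambda_I\ge0.$$

**Lemma 1** *Let $f\in\mathcal F_n$ and $r\ge1$. The following hold with the same $Z$ for all $D,D'\in\mathcal D$:*

*(i) $\|\hat f_D-\bar f_D\|_r\le Zs_D$;*

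*(ii) $\sum_{I\in\mathcal I_D}\phi_I\le3D/4+Z$;*

*(iii) $\|\tilde f_{D,D'}-\bar f_{D,D'}\|_r\le4\omega_r(s_D+s_{D'})+Z/\sqrt n$.*

*Moreover:*

*(iv) for $L\ge1$, with probability at least $1-C/L$, every $D\in\mathcal D$ with $D>L$ satisfies $\|\hat f_D-\bar f_D\|_1\ge cs_D$;*

*(v) $R_v(f,D)\asymp\rho_v(D)$, uniformly in $D\in\mathcal D$ and $v\in[1,r]$.*

*Proof:* Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The same is then true of functions of the individual counts which are all nondecreasing, or all nonincreasing. By Theorem 1 of Shao (2000), the expectation of a convex function of a sum of negatively associated variables is at most its value for independent variables with the same marginals.

Suppose that each $Y_I$ is the sum of a nondecreasing and a nonincreasing nonnegative function of $N_I$, and that the moments of the $Y_I$ are uniformly bounded. Apply this comparison and the Marcinkiewicz–Zygmund inequality to the two parts. Since $\mathcal I_{D,D'}$ has at most $D+D'$ cells, we get

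$$\mathbb E\Big|\sum_{I\in\mathcal I_{D,D'}}(Y_I-\mathbb EY_I)\Big|^k\le C_k(D+D')^{k/2},\qquad k\ge2.\tag{5.3}$$

This applies to $Y_I=\phi_I$, because Chernoff's bound gives $\mathbb P[\phi_I>x]\le2e^{-x}$. When $D=D'$, we have $\lambda_I\asymp n/D$ and $\lambda_I\ge(\log n)/2\ge1$. By Bernstein's inequality, (5.3) then also applies to $Y_I=|N_I-\lambda_I|^r\lambda_I^{-r/2}$.

Let $W$ be the maximum of $(D+D')^{-3/4}\left|\sum_I(Y_I-\mathbb EY_I)\right|$ over all these sums. The series $\sum_{D,D'}(D+D')^{-k/4}$ converges for $k>8$, so all moments of $W$ are bounded.

(i) With the second choice of $Y_I$,
$$\|\hat f_D-\bar f_D\|_r^r\le Cs_D^r\,D^{-1}\sum_IY_I\le C(1+W)s_D^r.$$

(ii) For $u\ge-1$, we have $(1+u)\log(1+u)-u\le(u^2+|u|^3)/2$. Hence $\mathbb E\phi_I\le1/2+C\lambda_I^{-1/2}\le5/8$ for $I\in\mathcal I_D$. It remains to note that $W(2D)^{3/4}\le D/8+CW^4$.

(iii) Write $g=\tilde f_{D,D'}-\bar f_{D,D'}$ and $s=s_D+s_{D'}$. We use the elementary bounds
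$$(\sqrt{N_I}-\sqrt{\lambda_I})^2\le\phi_I\le(N_I-\lambda_I)^2/\lambda_I.$$
The first, together with the truncation at 2, gives $g^2\le8\phi_I/(n|I|)$ on each cell $I$. The second gives $\mathbb E\phi_I\le1$, whence $\sum_I\phi_I\le2(D+D')+W^4$. Thus $\|g\|_2\le4s+3W^2/\sqrt n$, which settles the case $r\le2$.

For $r>2$, put $\eta=1/(4r)$. Let $\Omega$ be the event that $W^4$ and all the $\phi_I$, of which there are at most $2n^3$, are bounded by $n^\eta$. Then $\mathbb P[\Omega^c]$ decreases faster than any power of $n$. Since $|I|\ge1/(DD')\ge n^{-2}s^{-4}$, we have on $\Omega$

$$\|g\|_2\le7n^{\eta/2}s,\qquad\|g\|_\infty\le3n^{\eta/2}\min\{1,\sqrt n\,s^2\}\le3n^{\eta/2+1/4}s.$$

Therefore
$$\|g\|_r\le\|g\|_2^{2/r}\|g\|_\infty^{1-2/r}\le7n^{1/4-3/(8r)}s\le4\omega_rs.$$
Outside $\Omega$, we use $|g|\le2$ and add $2\sqrt n\,\mathbb 1_{\Omega^c}$ to $Z$.

(iv) For $D\ge2$, each cell of $\mathcal I_D$ has probability at most $3/4$. So $Y_I=|N_I-\lambda_I|/\sqrt{\lambda_I}$ satisfies $\mathbb EY_I^2\ge1/4$ and $\mathbb EY_I^4\le C$, and Hölder's inequality gives $\mathbb EY_I\ge c$. Moreover, $\|\hat f_D-\bar f_D\|_1\asymp s_DD^{-1}\sum_IY_I$. By (5.3) with $k=4$, the required bound fails for a given $D$ with probability at most $C/D^2$. We sum over $D>L$.

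(v) The upper bound follows from (5.2) and (i). For $D\ge2$, the lower bound follows from (5.2) and the inequality $\mathbb E\|\hat f_D-\bar f_D\|_1\ge cs_D$ just obtained. For $D=1$, it follows from (5.2) and $b_v(1)\ge\|f-1\|_1\ge s_1$. $\square$

The exponent $\theta$ comes from the next inequality.

**Lemma 2** *For $1\le p<q<\infty$, $\theta=\theta(p,q)$ and all $D,D'\in\mathcal D$,*

$$e_q(D,D')\le2\left[(ns_{D'})^\theta\rho_p(D)\right]^{1/(1+\theta)}.$$

*Proof:* Here and below, put $\alpha=1/p$, $\beta=1/q$ and $\delta=\alpha-\beta$, so that

$$\theta=\frac{2\delta}{1+2\alpha+2\beta},\qquad1+\theta=\frac{1+4\alpha}{1+2\alpha+2\beta}.\tag{5.4}$$

Let $u=\bar f_{D,D'}-\bar f_D$ and $\rho=\rho_p(D)$. Since $\|u\|_p\le\rho$ and $|u|\le2$, we have $\|u\|_q\le2\rho^{\beta/\alpha}$.

Since $u$ is constant on cells of length at least $1/(DD')$, we also have $\|u\|_\infty\le(DD')^\alpha\rho$. As $DD'=(ns_Ds_{D'})^2$ and $s_D\le\rho$, this gives

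$$\|u\|_q\le(DD')^\delta\rho\le(n\rho s_{D'})^{2\delta}\rho.$$

Multiplying this by the first bound raised to the power $4\alpha$, we get

$$\|u\|_q^{1+4\alpha}\le2^{4\alpha}(ns_{D'})^{2\delta}\rho^{1+2\alpha+2\beta}.$$

We conclude with (5.4). $\square$

### 5.2 Proof of Theorem 1

*The lower bound.* Put $\Delta_D=\min_j|\tau-j/D|$. For $f=f_\tau$,

$$\tfrac14\Delta_D^{1/r}\le b_r(D)\le\Delta_D^{1/r}.\tag{5.5}$$

Indeed, $\tau$ divides its cell into two parts of length at least $\Delta_D$, and the error is at least $1/4$ on one of them. The upper bound follows by moving the jump to the nearest grid point.

Next, if $L$ exceeds an absolute constant, every rule satisfies

$$R_q(f_\tau,\hat D)\ge c\min_{D\le L}\Delta_D^\beta\qquad\text{or}\qquad R_p(f_\tau,\hat D)\ge c\sqrt{L/n}.\tag{5.6}$$

If $\mathbb P[\hat D\le L]\ge1/2$, the first inequality follows from (5.2) and (5.5). Otherwise, Lemma 1(iv) shows that $\|\hat f_{\hat D}-\bar f_{\hat D}\|_1\ge c\sqrt{L/n}$ with probability at least $1/4$, and (5.2) gives the second.

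We also need the following fact, for positive integers $a$, $k$ and $m$:

$$|\tau-a/k|=\varepsilon\le\frac1{km}\quad\Longrightarrow\quad\Delta_D\ge\varepsilon\ \text{ for all }D\le m/2.\tag{5.7}$$

It holds because any fraction $j/D\ne a/k$ is at distance at least $1/(kD)\ge2\varepsilon$ from $a/k$.

Now set $y=(AB)^{1/\delta}$. Equation (2.3) becomes $n=By^{1/2+\alpha+\beta}$. Either assumption in (i) gives $\sqrt y\ge A$. Define

$$a=\lceil\sqrt y/A\rceil,\qquad k=2a+1,\qquad j=\lceil A^2\rceil,\qquad m=2+jk,\qquad\tau=\frac{1+ja}{m}.$$

Then $\tau\in[1/3,1/2]$ and $\tau-a/k=1/(km)$. Moreover, $k\asymp\sqrt y/A$ and $m\asymp A\sqrt y$, so that

$$km\asymp y,\qquad s_k\asymp y^{-\alpha},\qquad s_m\asymp Ay^{-\alpha}=y^{-\beta}/B.$$

Since $B\le y^\delta$, we have $y\ge n^{2/5}$. Hence $cn^{1/5}\le m\le Cn^{1-4\beta/5}$, and $k,m\in\mathcal D$.

By (5.5), $\rho_p^*\le\rho_p(k)\le Cy^{-\alpha}$ and $\rho_q^*\le\rho_q(m)=s_m$. By (5.6) with $L=m/2$ and (5.7), every rule satisfies $R_q\ge cy^{-\beta}$ or $R_p\ge cs_m$. In view of Lemma 1(v), this proves (i).

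*The upper bounds.* Define $\Gamma$ by (3.2) with $t_r=\rho_r^*$. For $v\le r$,
$$\rho_v(D_r)\le\rho_r^*=\Gamma(r,v)\rho_v^*.$$
For $v>r$, inequality (5.1) and Lemma 2, both with $D'=D_v$, give
$$\rho_v(D_r)\le[3+2\Gamma(r,v)]\rho_v^*.$$
Assertions (ii) and (iii) now follow from Lemma 1(v) and the next lemma. $\square$

**Lemma 3** *Let $\{p,q\}\subset\mathcal P\subset[p,q]$, let $(t_r)_{r\in\mathcal P}$ be positive and nondecreasing, and define $\Gamma$ by (3.2).*

*(i) If $A,B\ge1$ satisfy (2.3), some $r\in\{p,q\}$ has $\Gamma(r,p)\le A$ and $\Gamma(r,q)\le B$.*

*(ii) Some $r\in\mathcal P$ has $\Gamma(r,v)\le n^{\gamma(p,q)}$ for all $v\in\mathcal P$.*

*Proof:* For (i), take $r=q$ if $t_q\le At_p$, and $r=p$ otherwise.

For (ii), put $\Lambda=n^\gamma$, so that $n/\Lambda=\Lambda^{2/\theta}$. Draw an arrow from $r$ to $v>r$ when $\Gamma(r,v)>\Lambda$, that is, when

$$\Lambda\,t_v/t_r<\Lambda^{2\theta(r,v)/\theta}.\tag{5.8}$$

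By (5.4),
$$\operatorname{artanh}\theta(r,v)=\frac12\log\frac{1+4/r}{1+4/v},$$
which is additive along a path. In particular $\theta(r,v)\le\theta$, and the sum of the $\theta(r,v)$ along any path is at most $\operatorname{artanh}\theta$. This is at most $3\theta/2$ by convexity, since $\theta<2/3$ and $\operatorname{artanh}(2/3)<1$.

Consider a path of $j\ge1$ arrows from $p$ to $r$. Multiplying the inequalities (5.8) gives $\Lambda^jt_r/t_p<\Lambda^3$, and for $j=1$ the right-hand side can be replaced by $\Lambda^2$. Hence $j\le2$ and $t_r\le\Lambda t_p$.

Let $r$ be the end of a longest path from $p$, with $r=p$ if no arrow leaves $p$. For $v\le r$, we have $\Gamma(r,v)\le t_r/t_p\le\Lambda$. For $v>r$, we have $\Gamma(r,v)\le\Lambda$ because no arrow leaves $r$. $\square$

### 5.3 Proof of Theorem 2

If $\tau$ is rational with denominator $D$, then $\rho_r(D)=s_D\le\sqrt D\,\rho_r^*$ for all $r$. So $\Lambda_n(\tau)$ is bounded.

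Let $\tau$ be irrational, with convergents $a_i/k_i$. We use three classical facts on continued fractions (see Khinchin, 1964).

* We have $1/(2k_ik_{i+1})<|\tau-a_i/k_i|<1/(k_ik_{i+1})$.
* We have $k_{i+1}=z_{i+1}k_i+k_{i-1}$, and every sequence $(z_i)$ of positive integers occurs for some $\tau$.
* The irrationality exponent is 2 if and only if $\log k_{i+1}/\log k_i\to1$.

Suppose first that the exponent is 2. Then $\Delta_D\ge D^{-2-o(1)}$. For each $x\in(0,1)$, some denominator $D=k_i=n^{x+o(1)}$ satisfies $\Delta_D=n^{-2x+o(1)}$. Balancing (5.5) against $s_D$ gives $\rho_r^*=n^{-2/(r+4)+o(1)}$. For $L=n^{2\gamma_0+p/(p+4)}$, we have

$$\sqrt{L/n}=n^{\gamma_0-2/(p+4)},\qquad L^{-2/q}=n^{\gamma_0-2/(q+4)}.$$

Thus (5.6) gives $\Lambda_n(\tau)\ge n^{\gamma_0+o(1)}$. The second identity shows that $L<n^{q/(q+4)}$, and a denominator $D=L^{1+o(1)}$ gives the reverse inequality. This proves (ii).

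For any irrational $\tau$, let $k<m<m'$ be three consecutive large denominators. Put $y=km$ and $n=\lceil my^{\alpha+\beta}\rceil$. Then $m\in\mathcal D$, $s_m\asymp y^{-(\alpha+\beta)/2}$, and

$$\rho_p^*\le\max\{y^{-\alpha},s_k\},\qquad\rho_q^*\le\max\{(mm')^{-\beta},s_m\}.$$

From (5.6) with $L=m/2$ and (5.7), we obtain

$$\Lambda_n(\tau)\ge c\min\left\{y^{\delta/2},\ (m/k)^{1/2},\ (m'/k)^\beta\right\}.\tag{5.9}$$

If the irrationality exponent is not 2, there is $\eta>0$ such that $m/k\ge m^\eta$ infinitely often. Since $n\le m^5$, the bound (5.9) is then at least a constant times a fixed positive power of $n$. This completes the proof of (i).

For (iii), choose the $z_i$ recursively so that, for each even $i\ge2$, the triple $(k,m,m')=(k_i,k_{i+1},k_{i+2})$ satisfies
$$m\asymp k^{(1+\delta)/(1-\delta)}\qquad\text{and}\qquad(m'/k)^\beta\ge y^{\delta/2}.$$
Then $m/k\asymp y^\delta$ and $n\asymp y^{(1+3\alpha+\beta)/2}$. Since $\gamma=\delta/(1+3\alpha+\beta)$, the bound (5.9) is of order $n^\gamma$. $\square$

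### 5.4 Proof of Theorem 3

We have $\kappa(r)=\theta(r,2)$ for $r<2$, and $\kappa(r)=\theta(2,r)/[1+\theta(2,r)]$ for $r>2$. The lower bounds therefore follow from (2.4).

Write $\hat D=\hat D_{BR}$. By (5.2) and Lemma 1(i) and (v), it suffices to prove that $\rho_r(\hat D)\preceq n^{\kappa(r)}\rho_r^*$. We first show that, for any deterministic $D\in\mathcal D$ and with moment bounds independent of $D$,

$$e_2(\hat D,D)+s_{\hat D}\preceq e_2(D,\hat D)+s_D.\tag{5.10}$$

For $D'\in\mathcal D$, put $u=e_2(D,D')$, $u'=e_2(D',D)$ and
$$S(D')=\sum_{i=1}^n\log(\bar f_{D'}/\bar f_D)(X_i).$$
Since $L_n(D')=\sum_{I\in\mathcal I_{D'}}\phi_I+\sum_i\log\bar f_{D'}(X_i)$, Lemma 1(ii) gives

$$L_n(D')-L_n(D)\le3D'/4+Z+S(D').$$

For densities with values in $[1/2,2]$, the Kullback–Leibler divergence satisfies $\frac14\|g-g'\|_2^2\le K(g,g')\le\|g-g'\|_2^2$. Hence

$$\mathbb ES(D')=n\left[K(\bar f_{D,D'},\bar f_D)-K(\bar f_{D,D'},\bar f_{D'})\right]\le n(u^2-u'^2/4).$$

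The terms of $S(D')$ are bounded by $\log4$ and have variance at most $8\|\bar f_{D'}-\bar f_D\|_2^2\le16(u^2+u'^2)$. By Bernstein's inequality, there is an absolute constant $C_0$ such that, with probability at least $1-e^{-x}$,
$$S(D')\le n(2u^2-u'^2/8)+C_0x.$$
Replacing $x$ by $x+D'/(8C_0)$ and summing the failure probabilities, we get

$$S(D')\le n(2u^2-u'^2/8)+D'/8+Z\qquad\text{for all }D'\in\mathcal D.$$

On the other hand, (1.1) gives $L_n(\hat D)-L_n(D)\ge\hat D-1-CD$. Combining these bounds at $D'=\hat D$ yields

$$\hat D+n\,e_2^2(\hat D,D)\le16n\,e_2^2(D,\hat D)+CD+Z,$$

which implies (5.10).

*The case $r=2$.* Take $D=D_2$ in (5.10). Together with (5.1), this gives $\rho_2(\hat D)\preceq\rho_2^*$.

*The case $r>2$.* Put $\theta=\theta(2,r)$. We have $s_{\hat D}\le\rho_2(\hat D)\preceq\rho_r^*$. By (5.1) and Lemma 2,

$$\rho_r(\hat D)\le2\rho_r^*+s_{\hat D}+2\left[(n\rho_r^*)^\theta\rho_2(\hat D)\right]^{1/(1+\theta)}\preceq n^{\theta/(1+\theta)}\rho_r^*.$$

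*The case $r<2$.* Put $\theta=\theta(r,2)$ and $w=e_2(\hat D,D_r)+s_{\hat D}$. By (5.10) with $D=D_r$ and Lemma 2,

$$w\preceq\left[(nw)^\theta\rho_r^*\right]^{1/(1+\theta)}+\rho_r^*.$$

Whichever term on the right is the larger, we get $w\preceq n^\theta\rho_r^*$. Finally, (5.1) gives $\rho_r(\hat D)\le2\rho_r^*+w$. $\square$

### 5.5 Proof of Theorem 4

By Lemma 1(iii), for all $r\in\mathcal P$ and $D,D'\in\mathcal D$,

$$T_r(D,D')-\frac Z{\sqrt n}\le e_r(D,D')\le T_r(D,D')+24\,\omega_r(s_D+s_{D'})+\frac Z{\sqrt n}.\tag{5.11}$$

The first inequality and (5.1) give
$$s_{\hat D_r}\le\sigma_r\le\hat\rho_r(D_r)\preceq\rho_r^*.$$
The second inequality and (5.1), both with $D'=D_r$, give simultaneously for all $D$

$$\rho_r(D)\preceq\omega_r\left[\rho_r^*+\hat\rho_r(D)\right],\qquad\text{and in particular}\qquad\rho_r(\hat D_r)\preceq\omega_r\rho_r^*.\tag{5.12}$$

Note that $\omega_r=1$ for every element of $\mathcal P$, except possibly the largest.

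We first show that the $t_r$ are lower estimates of the oracle risks. Let $r<v$ and $\theta=\theta(r,v)$. By (5.11), Lemma 2 and (5.12),

$$T_v(\hat D_r,\hat D_v)\preceq\left[(n\sigma_v)^\theta\rho_r^*\right]^{1/(1+\theta)}.$$

The term $Z/\sqrt n$ has been absorbed because the right-hand side is at least $n^{-1/2}$. Thus each lower bound in (3.1) is $\preceq\rho_r^*$. Since $\rho_r^*$ is nondecreasing in $r$, we conclude that

$$t_r\preceq\rho_r^*\qquad\text{for all }r\in\mathcal P.\tag{5.13}$$

We next show that, for all $r,v\in\mathcal P$,

$$\rho_v(\hat D_r)\preceq\left[\omega_v+\Gamma(r,v)\right]\rho_v^*.\tag{5.14}$$

For $v=r$, this is contained in (5.12).

For $v<r$, we have $\omega_v=1$ and $\hat\rho_v(\hat D_r)\le\sigma_r\le t_r=\Gamma(r,v)t_v$. So (5.14) follows from (5.12) and (5.13).

For $v>r$, inequality (5.1) with $D'=\hat D_v$, together with (5.11) and (5.12), gives

$$\rho_v(\hat D_r)\preceq\omega_v\rho_v^*+T_v(\hat D_r,\hat D_v).$$

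By (3.1) and $\sigma_v\le t_v$, the last term is at most $\Gamma(r,v)t_v$. So (5.14) follows again from (5.13).

Finally, Lemma 3 applies to $(t_r)$ for every sample, through its part (i) in case (a) and its part (ii) in case (b). Hence $\Gamma(\hat r,v)\le A_v$ for all $v\in\mathcal P$. Since $\omega_v\le A_v$, inequality (5.14) gives $\rho_v(\tilde D)\preceq A_v\rho_v^*$. The theorem follows from (5.2) and Lemma 1(i) and (v). $\square$
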